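# Fitted Frontier Iteration: Offline Safe Reinforcement Learning for All Budgets of One Constraint at Nearly the Cost of One Run

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline safe reinforcement learning, the cost budget is often chosen after training. The direct way to be $\epsilon$-optimal for every budget is to train separately for about $\epsilon^{-1/2}$ reward–cost trade-offs. We reduce this overhead to a polylogarithmic factor for finite-horizon problems with finitely many actions and one expected-cost constraint. Our method, fitted frontier iteration (FFI), marks each transition with one random break-even price and learns the distribution of this mark.

Given all-policy data coverage and a supervised learner that is accurate on the resulting targets, FFI uses each transition in at most four regressions. With high probability, it is safe and near-optimal for all budgets with enough slack, at the error rate of unconstrained fitted Q-iteration up to logarithms. In linear MDPs, a pessimistic version needs coverage only of the comparator policy. It has nearly the running time of one pessimistic value iteration, with one extra horizon factor in the error. Under the randomized strong exponential time hypothesis, the corresponding tabular guarantee is impossible with five or more constraints.

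## 1 Introduction

Offline safe reinforcement learning (OSRL) seeks a policy that earns high reward within a cost budget, using only logged data. In many applications the budget is unknown at training time. An operator may revise it, or may want to compare many budgets before choosing one. A single training procedure should then serve all of them.

Chemingui et al. (2025a) identified two obstacles. Training a policy for each of many trade-offs is expensive, and choosing among those policies requires off-policy evaluation of their costs. Their constraint-adaptive policy switching (CAPS) method makes only two offline RL runs, one for reward and one for cost. It extracts further policy heads cheaply from $Q^r-\lambda Q^c$. CAPS performs well on benchmarks, but it has no reward guarantee. Its cost bound also exceeds the budget by the horizon times a measure of the environment's randomness.

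This leaves open whether the ambition behind CAPS can be met with guarantees. *Can roughly the work of one unconstrained run produce a safe, near-optimal policy for every budget?*

A simple count suggests that it cannot. Approximating a curved reward–cost frontier to accuracy $\epsilon$ takes order $\epsilon^{-1/2}$ vertices (Rote 1992). Each vertex needs order $\epsilon^{-2}$ transitions, for a total of $\epsilon^{-5/2}$ Bellman backups.

We show that $\tilde O(\epsilon^{-2})$ work suffices, where $\tilde O$ hides logarithms. This exponent is optimal, since even a two-armed bandit requires reading $\Omega(\epsilon^{-2})$ samples. The optimal value is convex in the price placed on cost, so its rescaled slope is a distribution function. One draw from that distribution gives an unbiased Bellman target for all prices at once. The slope also determines the cost of each head, so no separate evaluation phase is needed. The main difficulty is to preserve these facts under function approximation, where learned values are not convex.

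**Contributions.** For finite horizons and finite action sets, we prove the following.

- With one constraint, all-policy coverage, and a learner that is accurate in Hellinger distance on our targets, all budgets are learned with at most four regressions per transition. The error matches the usual bound for one unconstrained run up to logarithms (Theorem 1).
- With one constraint in a linear MDP, all budgets are learned in time nearly linear in the sample size. Every budget that the method certifies is met exactly in expectation, and the error depends only on the comparator's coverage (Theorem 2).
- With five or more constraints, the analogous tabular guarantee would refute the randomized strong exponential time hypothesis, SETH (Theorem 3).

## 2 Problem Setup

We consider a constrained MDP with stages $t=1,\dots,T$, an arbitrary state space, $A$ actions, and a fixed initial state $s_1$. A pair $x=(s,a)$ produces a random outcome $(r,c,s')$ with reward and cost $r,c\in[0,1]$. We write $\mathbb E_x$ for expectation over this outcome. Policies may be randomized and history-dependent. The expected total reward and cost of $\pi$ are $R(\pi)$ and $C(\pi)$.

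For each stage, the dataset contains $n\ge2$ independent transitions with $x\sim\mu_t$. Data from different stages are independent. We omit stage indices when they are clear. A function evaluated at $s'$ belongs to stage $t+1$.

**Definition.** Let $\epsilon(\pi)\ge0$ be an error allowance, possibly constant. A family of policies $(\hat\pi_\kappa)_{\kappa\ge0}$ is *$\epsilon$-adaptive* if, for every budget $\kappa$ and every policy $\pi$,

$$C(\hat\pi_\kappa)\le\max\{\kappa,\;C(\pi)+\epsilon(\pi)\},\tag{S}$$

$$C(\pi)+\epsilon(\pi)\le\kappa\ \Longrightarrow\ R(\hat\pi_\kappa)\ge R(\pi)-\epsilon(\pi).\tag{O}$$

Thus, whenever some policy meets the budget with slack $\epsilon$, the learned policy has no violation and earns nearly as much. For constant $\epsilon$ and any feasible $\kappa$, the policy $\hat\pi_{\kappa+\epsilon}$ is within $\epsilon$ of both the budget $\kappa$ and its optimal reward.

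## 3 Related Work

**OSRL with a fixed budget.** Le, Voloshin, and Yue (2019) alternate policy optimization, policy evaluation, and multiplier updates. Chemingui et al. (2025b) combine repeated offline RL calls with online optimization. Hong and Tewari (2024) and Ko, Tewari, and Hong (2025) give primal–dual methods under partial coverage. Several of these methods allow multiple constraints, but each must be rerun when the budget changes.

**OSRL with varying budgets.** Carrara et al. (2019) add the budget to the state. CAPS filters actions with the minimum-cost Q-function. Brahmanage and Kumar (2026) make such filtering safe in stochastic environments when that function is exact, although their filter can exclude feasible policies.

**Learning all trade-offs.** The closest earlier algorithm is that of Lizotte, Bowling, and Murphy (2012). It performs linear fitted Q-iteration for all trade-offs by propagating entire piecewise linear functions, whose number of pieces can grow with the sample size and horizon. Barrett and Narayanan (2008) and Boutilier and Lu (2016) propagate frontiers in tabular models. Castelletti, Pianosi, and Restelli (2011) make one run on data augmented with sampled trade-off weights. Wang (2026) studies how many simulator samples all trade-offs require. We know of no earlier guarantee of safety and near-optimality for all budgets with polylogarithmic computational overhead.

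**Techniques.** We borrow several ideas:

- spending fewer samples on finer corrections, from multilevel Monte Carlo (Heinrich 2001);
- learning a distribution through Bellman backups (Bellemare, Dabney, and Munos 2017);
- conditional probability trees (Beygelzimer et al. 2009);
- binary search on an imperfectly sorted sequence (Ergün et al. 2000);
- the accuracy of log loss on small targets (Foster and Krishnamurthy 2021; Ayoub et al. 2024);
- pessimistic bonuses (Jin, Yang, and Wang 2021).

## 4 Fitted Frontier Iteration

We first explain how FFI responds to a budget, and then how its heads are trained together.

### 4.1 Decision-Making in FFI

Let $K=2^L\ge2$. Head $k\in\{0,\dots,K-1\}$ has price $\theta_k=k/K$, one-step payoff $\ell_k=r-\theta_k(r+c)$, and objective

$$J_k(\pi)=(1-\theta_k)R(\pi)-\theta_kC(\pi).$$

At each stage, FFI learns a reward critic $q_0(x)$ and slopes $g_k(x)$. The slope $g_k$ predicts future reward plus cost under head $k$. The other critics are defined by summation:

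$$q_k(x)=q_0(x)-\frac1K\sum_{j<k}g_j(x).\tag{1}$$

Head $k$ chooses $a_k(s)\in\arg\max_aq_k(s,a)$, with ties broken in a fixed order. Put

$$v_k(s)=q_k(s,a_k(s)),\qquad G_k(s)=g_k(s,a_k(s)).$$

Both vanish at stage $T+1$. The head's predicted reward and cost are

$$\hat R_k=v_k+\theta_kG_k,\qquad \hat C_k=(1-\theta_k)G_k-v_k.\tag{2}$$

Let $\pi^k$ be the policy started with head $k$. For a margin $\alpha\ge0$, its certified cost is $\bar C_k=\min\{T,\hat C_k(s_1)+\alpha\}$. Given $\kappa$, FFI applies the first of these rules that fits.

1. If $\bar C_0\le\kappa$, run $\pi^0$.
2. If $\bar C_{K-1}>\kappa$, report that the budget is not certified and run $\pi^{K-1}$.
3. Find by bisection an index with $\bar C_k>\kappa\ge\bar C_{k+1}$. Choose randomly between $\pi^k$ and $\pi^{k+1}$ so that the mean certified cost is $\kappa$.

The bisection only maintains a sign change, so $\bar C_k$ need not be monotone.

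### 4.2 Training Algorithm for FFI

**Reduction to one random label.** Training proceeds backward from stage $T$. Each transition has $K$ slope targets $r+c+G_k(s')$, and we cannot afford to compute them all. With exact values, these targets would decrease in $k$. They would then be proportional to $\Pr(\Lambda>k)$ for a random index $\Lambda$, the *break-even price*, which could be drawn by binary search.

FFI runs this search even when the learned sequence is not monotone. For a sequence $z_0,\dots,z_{K-1}$ and a threshold $U$, define:

> $\mathrm{Search}(z,U)$: Start with $\mathrm{lo}=0$ and $\mathrm{hi}=K$. While $\mathrm{lo}<\mathrm{hi}$, probe $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{lo}=j+1$ if $z_j>U$, and $\mathrm{hi}=j$ otherwise. Return $\mathrm{lo}$.

At most $L+1$ entries are probed. Below, $M_t=2(T-t+1)$ and $\delta_0=\delta/(8TK)$, where $\delta\in(0,1)$ is the allowed failure probability.

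**Two FFI instantiations.** The first wraps a supervised learner. The second uses a shared linear representation and pessimism.

*Regression instantiation.* For each transition, draw $U$ uniformly from $[0,M_t]$ and set

$$\Lambda=\begin{cases}\mathrm{Search}\big((G_k(s'))_k,U\big)&U<M_{t+1},\\ K&M_{t+1}\le U<M_{t+1}+r+c,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

We estimate $g_k^*(x)=M_t\Pr(\Lambda>k\mid x)$. This function is exactly nonincreasing in $k$, whatever errors the next critic contains. Failures of monotonicity therefore do not compound across stages.

Repeatedly halve $\{0,\dots,K-1\}$ to form a binary tree of blocks. For a block $I=\{l,\dots,l+|I|-1\}$ with $|I|\ge2$, let $\psi_I$ be $1$ on its left half $I_-$, $-1$ on its right half $I_+$, and zero elsewhere. The Haar expansion of a step function is

$$\mathbf 1\{\Lambda>k\}=\frac\Lambda K+\sum_{I\ni k}\psi_I(k)\tau_I,\qquad \tau_I=\frac{\max\{0,\min(\Lambda-l,\;l+|I|-\Lambda)\}}{|I|}.\tag{4}$$

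The sum has $L$ terms. Let $\chi_I=\mathbf 1\{\min(\Lambda,K-1)\in I\}$. Then $0\le\tau_I\le\chi_I=\chi_{I_-}+\chi_{I_+}$.

Split the stage's data into $L+1$ folds of size $n_0=\lfloor n/(L+1)\rfloor$. On fold $0$, fit the label $(r+v_0(s'))/(T-t+1)$ and rescale to obtain $q_0$. On the same fold, fit $\Lambda/K$ to obtain $\hat\lambda$. Set $\hat p_{\rm root}=1$. Then, for each depth $i=0,\dots,L-1$:

1. **Route.** Send each example in fold $i+1$ to one block $I$ of depth $i$, chosen with probability $\hat p_I(x)$ by walking down the tree. The routing ignores the example's outcome.
2. **Fit.** At $I$, for each $y\in\{\chi_{I_-},\tau_I\}$, fit the two labels $y$ and $\chi_I-y$. From the fits $\hat f,\hat f'$, form the ratio $\hat f/(\hat f+\hat f')$. Call the two ratios $\hat\sigma_I$ and $\hat\tau_I$, respectively. A fit on no data is zero, and $0/0=1/2$.
3. **Split.** Set $\hat p_{I_-}=\hat p_I\hat\sigma_I$ and $\hat p_{I_+}=\hat p_I(1-\hat\sigma_I)$.

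The slopes are

$$g_k(x)=M_t\Big(\hat\lambda(x)+\sum_{I\ni k}\psi_I(k)\,\hat p_I(x)\,\hat\tau_I(x)\Big).\tag{5}$$

In this instantiation, $\pi^k$ uses head $k$ throughout the episode.

*Pessimistic linear instantiation.* Given features $\phi(x)\in\mathbb R^d$, let $\Sigma=\mathrm{Id}+\sum_i\phi(x_i)\phi(x_i)^\top$ and define the bonus

$$b(x)=10T\sqrt{d\log((1+n)/\delta_0)}\;\|\phi(x)\|_{\Sigma^{-1}}.$$

For each transition, draw $U$ uniformly from $[-5T,5T]$. Compute $\Lambda=\mathrm{Search}(z,U)$ for $z_k=G_k(s')-M_{t+1}\theta_k$. This index implicitly specifies all the labels

$$y_k=r+c+M_{t+1}\theta_k+10T\,\mathbf 1\{\Lambda>k\}-5T.\tag{6}$$

Let $\hat y_k(x)=\phi(x)^\top\Sigma^{-1}\sum_i\phi(x_i)y_{i,k}$, with $\hat y_k=\hat y_{K-1}$ for $k\ge K$. Let $\hat q$ be the same ridge fit for the label $r+v_0(s')$.

Discard actions with $b(x)>1$. For the others, put $w(x)=\max\{1,\lceil Kb(x)\rceil\}$ and $h(x)=w(x)/K$, and define

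$$g_k(x)=\frac1{w(x)}\sum_{j=k}^{k+w(x)-1}\hat y_j(x),\qquad q_0(x)=\hat q(x)-23T\,h(x).\tag{7}$$

Every state also has a fallback option with $q_0=0$ and $g_k=T-t+1$. Choosing it means acting arbitrarily for the rest of the episode. By (2), it predicts zero reward and the largest possible cost.

Here the policy switches heads. After playing a retained pair $x$ with head $k$, it continues with head $k'=\min\{k+i,K-1\}$, where $i$ is uniform on $\{0,\dots,w(x)-1\}$. An uncertain action thus triggers a random increase in price. This averaging makes the sequence $z$ exactly monotone, as shown in Appendix C.

## 5 Safety, Reward, and Computation Guarantees

The regression instantiation uses two assumptions.

**Assumption 1 (learner).** There is a function $\rho$, with $N\rho(N)$ nondecreasing and at least $\log(1/\delta_0)$, for which the following holds. Take any label $y\in[0,1]$ and input distribution $\nu$ that the algorithm can pass to the learner. From $N$ independent examples, the learner returns a $[0,1]$-valued $\hat f$ such that, with probability at least $1-\delta_0$,

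$$\mathbb E_{x\sim\nu}\Big(\sqrt{\hat f(x)}-\sqrt{\mathbb E[y\mid x]}\Big)^2\le\rho(N).$$

Minimizing log loss over a class that contains the conditional means gives such a bound in terms of its covering number (Appendix B.1). This is a completeness requirement, and it involves more targets than a single unconstrained run does.

**Assumption 2 (coverage).** For all $\pi$, $t$, and $f$, we have $\mathbb E_\pi|f(s_t,a_t)|\le\sqrt{C_{\rm cov}}\,\|f\|_{L_2(\mu_t)}$.

This holds when every policy's density ratio to the data is at most $C_{\rm cov}$.

**Theorem 1.** *Under Assumptions 1 and 2, run the regression instantiation with $K\in[\sqrt n,2\sqrt n)$ and the margin $\alpha$ given in Appendix B. With probability at least $1-\delta$, its output is $\epsilon$-adaptive with*

$$\epsilon=O\Big(T^2\sqrt{C_{\rm cov}\,\rho(n)}\,\log^3n\Big).$$

*Each transition enters at most four calls to the learner and requires $O(A\log^2n)$ evaluations of fitted predictors. At deployment, a new budget requires $O(A\log^2n)$ evaluations, and each action requires $O(A\log n)$.*

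For one unconstrained reward, the standard analysis of fitted Q-iteration gives error $O(T^2\sqrt{C_{\rm cov}\rho(n)})$ (cf. Chen and Jiang 2019). Theorem 1 obtains this rate, up to logarithms, for the reward and cost of every budget. If the learner's time per example is nondecreasing in the sample size, all of FFI's fitting takes at most as long as that of four unconstrained runs. There is no restriction on how random the transitions are.

The second instantiation replaces both assumptions with linear structure.

**Assumption 3 (linear MDP).** At each stage, $\|\phi(x)\|\le1$. The functions $\mathbb E_xr$, $\mathbb E_xc$, and $\mathbb E_xf(s')$ for every $|f|\le1$ are linear in $\phi(x)$, with coefficient norm at most $\sqrt d$.

**Theorem 2.** *Under Assumption 3 with known features, run the pessimistic instantiation with $\alpha=0$. With probability at least $1-\delta$, we have $C(\hat\pi_\kappa)\le\kappa$ for every certified budget, and the output is $\epsilon$-adaptive with*

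$$\epsilon(\pi)=39T\sum_{t=1}^T\mathbb E_\pi\,b_t(s_t,a_t)+\frac{41T^2}K.$$

*Training takes $O\big(nA(d^2+d\log K)+d^3+Kd\big)$ arithmetic operations per stage.*

One run of pessimistic value iteration takes $O(nAd^2+d^3)$ operations per stage. With $K$ of order $\sqrt n$, serving all budgets adds only $O(nAd\log n)$. The error carries one more factor of $T$ than the usual pessimistic bound. Each budget competes with all the policies that the data cover, and poor coverage elsewhere on the frontier does not affect it.

Some limit on the number of constraints is unavoidable.

**Theorem 3.** *Consider tabular problems with two actions, $X$ state–action pairs, and $m$ expected-cost constraints, where outcomes can be sampled from any pair. Call an algorithm amortized if it satisfies the following.*

- *It trains in time $X\epsilon^{-2}\,\mathrm{poly}(T,\log(X/\epsilon))$.*
- *Given a budget vector, it plays an episode in time $\mathrm{poly}(T,\log(X/\epsilon))$.*
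- *For each feasible budget vector, with probability at least $2/3$ over training, its policy loses at most $\epsilon$ reward and exceeds each budget by at most $\epsilon$.*

*An amortized algorithm exists for $m=1$. Under randomized SETH, none exists for any fixed $m\ge5$.*

The proofs are in the appendix.

## 6 Summary and Future Work

With one expected-cost constraint and the assumptions above, adapting to every test-time budget requires only polylogarithmic computational overhead. One sampled price per transition carries enough information both to optimize all heads and to certify their costs.

The results are theoretical. We have not tested FFI, and the logarithmic factors in Theorem 1 may matter at practical sample sizes. Open questions include partial coverage for general function classes, the extra horizon factor in Theorem 2, and problems with two to four constraints.

## Appendix A: Lemmas for Both Instantiations

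**Lemma 1 (from heads to budgets).** *Suppose that, for some $\gamma(\pi)\ge0$ and all $k$ and $\pi$,*

$$C(\pi^k)\le\bar C_k,\qquad(1-\theta_k)R(\pi^k)-\theta_k\bar C_k\ge J_k(\pi)-\gamma(\pi).$$

*Then the rule of Section 4.1 meets every certified budget and is $\epsilon$-adaptive with $\epsilon=\gamma+2T/K$.*

**Proof.** Fix $\pi$. Both $R(\pi^k)-R(\pi)$ and $\bar C_k-C(\pi)$ lie in $[-T,T]$. Hence, whenever $|\theta-\theta_k|\le1/K$,

$$(1-\theta)\big(R(\pi^k)-R(\pi)\big)\ge\theta\big(\bar C_k-C(\pi)\big)-\epsilon.\tag{8}$$

Under rule 1, the cost is at most $\kappa$, and (8) with $k=0$ and $\theta=0$ gives (O).

Under rule 2, take $k=K-1$ and $\theta=1$ to get $\kappa<\bar C_{K-1}\le C(\pi)+\epsilon$. This proves (S) and shows that the premise of (O) is false.

Under rule 3, the cost is at most $\kappa$. Average (8) over the two heads, using $\theta=\theta_k<1$ for both. If $\kappa-C(\pi)\ge\epsilon$, then

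$$(1-\theta)\big(R(\hat\pi_\kappa)-R(\pi)\big)\ge\theta\epsilon-\epsilon.$$

Dividing by $1-\theta$ gives (O). ∎

**Lemma 2 (maximizing over actions).** *Fix a stage and a state, and let $\tilde v_k=v_0-\frac1K\sum_{j<k}G_j$. For all $i<j$ and all $k$,*

$$\sum_{l=i}^{j-1}g_l(s,a_j)\le K(v_i-v_j)\le\sum_{l=i}^{j-1}g_l(s,a_i),\tag{9}$$

$$0\le v_k-\tilde v_k\le\frac1K\Big(G_0-G_k+\sum_{j<k}(g_{j+1}-g_j)(s,a_{j+1})\Big).\tag{10}$$

**Proof.** We have $v_i\ge q_i(s,a_j)$ and $v_j\ge q_j(s,a_i)$. Together with (1), these give (9). For consecutive indices, (9) implies

$$0\le G_j-K(v_j-v_{j+1})\le G_j-G_{j+1}+(g_{j+1}-g_j)(s,a_{j+1}).$$

Sum over $j<k$ and divide by $K$. ∎

The possible probes of Search form a fixed binary search tree on $\{0,\dots,K-1\}$. Let $\mathcal P(k)$ consist of $k$ and its ancestors, so that $|\mathcal P(k)|\le L+1$.

**Lemma 3 (search without monotonicity).** *Let $\Lambda=\mathrm{Search}(z,U)$ for any sequence $z$. If $\Lambda\le k$, then $z_j\le U$ for some $j\in\mathcal P(k)$ with $j\le k$. If $\Lambda>k$, then $z_j>U$ for some $j\in\mathcal P(k)$ with $j\ge k$.*

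**Proof.** Let $j$ be the last member of $\mathcal P(k)$ that is probed. If $j=k$, then $\Lambda>k$ exactly when $z_k>U$. Otherwise the search turns away from $k$ at $j$. For $j<k$, this means $z_j\le U$ and $\Lambda\le j<k$. For $j>k$, it means $z_j>U$ and $\Lambda>j>k$. ∎

## Appendix B: Proof of Theorem 1

Write $\|\cdot\|$ for the $L_2(\mu_t)$ norm at the relevant stage.

**Step 1: Individual regressions.** Condition on all later stages and all earlier folds, which fixes the label rules and $\hat p_I$. Let $\bar p=\mathbb E_{\mu_t}\hat p_I$. Block $I$ receives $N\sim\mathrm{Binomial}(n_0,\bar p)$ examples. Given $N$, they are independent with input law $\hat p_I\mu_t/\bar p$. Routing does not change the law of a label given $x$.

We claim that each fit $\hat f$ at $I$, with conditional mean $f$, satisfies

$$\mathbb E_{\mu_t}\Big[\hat p_I\big(\sqrt{\hat f}-\sqrt f\big)^2\Big]\le8\rho(n_0)\tag{11}$$

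with probability at least $1-2\delta_0$. This is immediate if $\bar p\le8\rho(n_0)$. Otherwise $n_0\bar p>8\log(1/\delta_0)$, so a Chernoff bound gives $N\ge n_0\bar p/2$ with probability at least $1-\delta_0$. Assumption 1 then bounds the left side of (11) by

$$\bar p\,\rho(N)\le\bar p\,n_0\rho(n_0)/N\le2\rho(n_0).$$

The two fits on fold $0$ have $\|\hat f-f\|\le2\sqrt{\rho(n_0)}$ directly from Assumption 1. There are at most $4K$ fits per stage. All these bounds therefore hold together with probability at least $1-\delta$, and we work on that event.

**Step 2: Errors along the tree.** Fix a block, an input $x$, and one of its labels $y\le\chi_I$. Let $p=\mathbb E[\chi_I\mid x]$ and $f=\mathbb E[y\mid x]$. Write $\hat p=\hat p_I(x)$, and let $\hat\sigma$ be the ratio formed from $\hat f$ and $\hat f'$. Define the planar vectors

$$u=\big(\sqrt f,\sqrt{p-f}\big),\qquad\hat u=\Big(\sqrt{\hat f},\sqrt{\hat f'}\Big).$$

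We claim that

$$|\hat p\hat\sigma-f|\le|\hat p-p|+\sqrt{\hat p}\,|u-\hat u|.\tag{12}$$

This is clear if $p=0$. Otherwise put $\sigma=f/p$, so that

$$|\hat p\hat\sigma-p\sigma|\le|\hat p-p|+\min(p,\hat p)\,|\hat\sigma-\sigma|.$$

Since $\min(p,\hat p)\le\sqrt{p\hat p}$, it suffices to prove $\sqrt p\,|\hat\sigma-\sigma|\le|u-\hat u|$. This is immediate if $\hat u=0$. Otherwise let $\varphi,\hat\varphi$ be the polar angles of the two vectors. Then

$$|\hat\sigma-\sigma|=|\cos^2\hat\varphi-\cos^2\varphi|\le|\sin(\hat\varphi-\varphi)|.$$

Moreover, $\sqrt p\,|\sin(\hat\varphi-\varphi)|$ is the distance from $u$ to the line spanned by $\hat u$, which is at most $|u-\hat u|$. This proves (12).

By (11), the last term of (12) has norm at most $\zeta=4\sqrt{\rho(n_0)}$. The same bound applies to the right child after exchanging the two labels. Induction on the depth $i$ of $I$ gives

$$\|\hat p_I-\mathbb E[\chi_I\mid x]\|\le i\zeta,\qquad\|\hat p_I\hat\tau_I-\mathbb E[\tau_I\mid x]\|\le(i+1)\zeta.$$

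Let $e_k=|g_k-g_k^*|$ and $q_0^*(x)=\mathbb E_x[r+v_0(s')]$. Comparing (4) with (5) gives $\|e_k\|\le2T\zeta(1+L(L+1)/2)$. Hence, at all stages and for all $k$,

$$\|e_k\|\le\eta,\qquad\|q_0-q_0^*\|\le\eta,\qquad\text{where }\eta=16TL^2\sqrt{\rho(n_0)}.\tag{13}$$

**Step 3: Bias of the search.** Fix a state at stage $t$. For $i<j$, let $\bar e_{ij}=\bar e_{ji}$ be the average of $e_i,\dots,e_{j-1}$, and set $\bar e_{ii}=0$. Because $g_l^*$ is nonincreasing in $l$,

$$G_i\ge\frac1{j-i}\sum_{l=i}^{j-1}g_l(s,a_i)-(e_i+\bar e_{ij})(s,a_i),$$

$$G_j\le\frac1{j-i}\sum_{l=i}^{j-1}g_l(s,a_j)+(e_j+\bar e_{ij})(s,a_j).$$

By (9), it follows that

$$G_j-G_i\le(e_i+\bar e_{ij})(s,a_i)+(e_j+\bar e_{ij})(s,a_j).\tag{14}$$

Define $F_k=\max_{j\in\mathcal P(k)}(e_j+e_k+\bar e_{jk})$. Bounding the squared maximum by the sum of squares gives $\|F_k\|\le3\sqrt{L+1}\,\eta$.

Let $\tilde G_k(s)$ be the length of the set of $U\in[0,M_t]$ for which $\mathrm{Search}((G_j(s))_j,U)>k$. By Lemma 3, it lies between the projections onto $[0,M_t]$ of

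$$\min_{j\in\mathcal P(k),\,j\le k}G_j\qquad\text{and}\qquad\max_{j\in\mathcal P(k),\,j\ge k}G_j.$$

By (14), both numbers are within $2\max_aF_k(s,a)$ of $G_k$. Since $g_k^*\in[0,M_t]$, projecting $G_k$ moves it by at most $e_k(s,a_k)$. Therefore

$$|\tilde G_k(s)-G_k(s)|\le3\max_aF_k(s,a).\tag{15}$$

Next, use $g_{j+1}-g_j\le e_j+e_{j+1}$ and $G_0-G_k\le2T+e_0(s,a_0)+e_k(s,a_k)$ in (10). This yields

$$0\le v_k(s)-\tilde v_k(s)\le\frac{2T}K+\frac2K\sum_{j<K}\max_ae_j(s,a).\tag{16}$$

**Step 4: Bellman residuals.** Let $\|f\|_*=\sup_\pi\mathbb E_\pi|f|$, evaluated at the stage of $f$. A policy may choose the action maximizing $|f|$ at that stage. Assumption 2 therefore gives $\|\max_a|f(\cdot,a)|\|_*\le\sqrt{C_{\rm cov}}\|f\|$. Also, $\|\mathbb E_xf(s')\|_*\le\|f\|_*$.

Define

$$\Delta_k^g=g_k-\mathbb E_x[r+c+G_k(s')],\qquad\Delta_k^q=q_k-\mathbb E_x[\ell_k+v_k(s')].$$

Equation (3) says that $g_k^*=\mathbb E_x[r+c+\tilde G_k(s')]$. Together with (1), this gives

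$$\Delta_k^g=(g_k-g_k^*)+\mathbb E_x(\tilde G_k-G_k)(s'),$$

$$\Delta_k^q=(q_0-q_0^*)-\frac1K\sum_{j<k}\Delta_j^g-\mathbb E_x(v_k-\tilde v_k)(s').$$

By (13) and (15), $\|\Delta_k^g\|_*\le10\sqrt{C_{\rm cov}(L+1)}\,\eta$. By (13) and (16), both residuals then have $\|\cdot\|_*$ norm at most

$$\xi=13\sqrt{C_{\rm cov}(L+1)}\,\eta+2T/K.$$

**Step 5: Safety and reward.** Telescoping the residuals along $\pi^k$ gives

$$|G_k(s_1)-R(\pi^k)-C(\pi^k)|\le T\xi,\qquad|v_k(s_1)-J_k(\pi^k)|\le T\xi.$$

Telescoping along any $\pi$, using $v_k(s)\ge q_k(s,a)$, gives $v_k(s_1)\ge J_k(\pi)-T\xi$.

Set $\alpha=2T\xi$. By (2), $|\hat C_k(s_1)-C(\pi^k)|\le\alpha$. Hence

$$C(\pi^k)\le\bar C_k\le C(\pi^k)+2\alpha,\qquad J_k(\pi^k)\ge J_k(\pi)-\alpha.$$

Lemma 1 applies with $\gamma=3\alpha$. The stated error follows from $\rho(n_0)\le2(L+1)\rho(n)$, $1/K\le\sqrt{\rho(n)}$, and $C_{\rm cov}\ge1$.

**Step 6: Computation.** An example belongs to one fold and at most one block, so it enters at most four fits. If $k\notin I$, then $\sum_{j<k}\psi_I(j)=0$. Thus both $g_k(x)$ and $q_k(x)$ involve only the $L$ blocks containing $k$, and they require $O(L)$ predictor evaluations. One greedy action takes $O(AL)$ evaluations. A search, or the bisection for a new budget, computes $O(L)$ greedy actions. Routing takes another $O(L)$ evaluations. ∎

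### B.1 Discussion on the Learner Assumption

Suppose a class $\mathcal F$ of $[0,1]$-valued functions contains the conditional mean of the label. Round each label randomly to $\{0,1\}$, preserving its mean, and maximize Bernoulli likelihood over $\mathcal F$. If $\mathcal N$ is the sup-norm covering number of $\mathcal F$ at radius $1/N$, Assumption 1 holds with

$$\rho(N)=\frac{8+4\log(\mathcal N/\delta_0)}N.$$

The argument is standard (see Zhang 2006). Give each cover element $f$ the upper likelihood $\bar P(1\mid x)=f+1/N$, $\bar P(0\mid x)=1-f+1/N$. Let $P$ be the true likelihood and $H^2=\mathbb E_\nu\sum_y(\sqrt{\bar P}-\sqrt P)^2$. Then $\mathbb E\sqrt{\bar P/P}\le1+1/N-H^2/2$. By Markov's inequality and a union bound, with probability at least $1-\delta_0$, every cover element satisfies

$$\prod_{i=1}^N\sqrt{\bar P(y_i\mid x_i)/P(y_i\mid x_i)}\le(\mathcal N/\delta_0)\,e^{1-NH^2/2}.$$

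The product is at least one for the element covering the maximizer $\hat f$. That element thus has $H^2\le2(1+\log(\mathcal N/\delta_0))/N$. The bound follows because $(\sqrt{\bar P(1\mid x)}-\sqrt{\hat f(x)})^2\le2/N$.

As an example, suppose Assumption 3 holds for an unknown feature map in a finite set $\Phi$. Given the outcome, every label has mean $\beta_1r+\beta_2c+f(s')$ with $|\beta_1|,|\beta_2|,|f|\le1$. We may therefore take $\mathcal F$ to be the clipped linear functions of some $\phi\in\Phi$ with coefficient norm at most $3\sqrt d$. This gives $\rho(N)=\tilde O((d+\log|\Phi|)/N)$.

## Appendix C: Proof of Theorem 2

We use Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Suppose the features have norm at most one, the noise is conditionally $\sigma$-sub-Gaussian, and the true coefficient has norm at most $S$. Then, with probability at least $1-\delta_0$, the ridge prediction error at every $x$ is at most

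$$\Big(\sigma\sqrt{d\log((1+n)/\delta_0)}+S\Big)\|\phi(x)\|_{\Sigma^{-1}}.$$

We prove two statements by backward induction on $t$.

1. Every retained action and the fallback satisfy $|g_k|\le3(T-t+1)$ and $g_{k+1}-g_k\le M_t/K$.
2. From any state $s$ with head $k$, the policy has expected remaining reward at least $\hat R_k(s)$ and expected remaining cost at most $\hat C_k(s)$.

Statement 1, equation (1), and Lemma 2 imply

$$G_{k+1}-G_k\le\frac{M_t}K,\qquad|v_j-v_k|\le3T|\theta_j-\theta_k|,\qquad0\le v_k-\tilde v_k\le\frac{8T}K.\tag{17}$$

Since $v_k=(1-\theta_k)\hat R_k-\theta_k\hat C_k$, statement 2 implies $v_k\le T-t+1$. The fallback ensures $v_0\ge0$ and $v_k\ge-T$.

*Base case ($t=T+1$).* All quantities are zero.

*Inductive step.* Condition on the later stages, and suppose both statements hold at stage $t+1$. By (17), the sequence $z_k=G_k(s')-M_{t+1}\theta_k$ is nonincreasing and lies in $[-5T,5T]$. Hence $\Lambda>k$ exactly when $z_k>U$. The label (6) therefore has conditional mean

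$$g_k^*(x):=\mathbb E_x[r+c+G_k(s')].$$

Extend $g_k^*$ by $g_k^*=g_{K-1}^*$ for $k\ge K$.

The $K$ labels $y_k$ and the label $r+v_0(s')$ lie in $[-7T,7T]$. Their conditional means have coefficient norm at most $3T\sqrt d$. With probability at least $1-(K+1)\delta_0$, we thus have

$$|\hat y_k(x)-g_k^*(x)|\le b(x),\qquad|\hat q(x)-\mathbb E_x[r+v_0(s')]|\le b(x)$$

for all $k$ and $x$. The failure probabilities over all stages sum to at most $\delta$.

Fix a retained pair $x$. It satisfies $\max\{b,1/K\}\le h\le\min\{1,b+1/K\}$. Since $|g_k^*|\le2+3(T-t)$, we get $|g_k|\le3(T-t+1)$. Also,

$$g_{k+1}-g_k=\frac{\hat y_{k+w}-\hat y_k}w\le\frac{M_{t+1}}K+\frac{2h}w=\frac{M_t}K.$$

The fallback satisfies both bounds as well, so statement 1 holds.

For statement 2, let $\mathbb E$ average over the outcome and the independent next head $k'$. By (7),

$$\big|g_k(x)-\mathbb E[r+c+G_{k'}(s')]\big|\le h.\tag{18}$$

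Shifting all indices in $\sum_{j<k}g_j^*$ by $i<w$ changes the sum by at most $6Tw$. Equations (1) and (7) therefore give

$$\big|q_k(x)+23Th-\mathbb E_x[\ell_k+\tilde v_k(s')]\big|\le2h+6Th.$$

The last part of (17) then yields

$$\big|q_k(x)+23Th-\mathbb E_x[\ell_k+v_k(s')]\big|\le16Th.\tag{19}$$

Combining (18) and (19),

$$q_k(x)+\theta_kg_k(x)\le\mathbb E[r+v_k(s')+\theta_kG_{k'}(s')]-6Th,$$

$$(1-\theta_k)g_k(x)-q_k(x)\ge\mathbb E[c+(1-\theta_k)G_{k'}(s')-v_k(s')]+6Th.$$

We have $|\theta_{k'}-\theta_k|\le h$. Replacing $v_k$ by $v_{k'}$ and $\theta_k$ by $\theta_{k'}$ inside either expectation changes it by at most $6Th$. Thus

$$q_k(x)+\theta_kg_k(x)\le\mathbb E[r+\hat R_{k'}(s')],\qquad(1-\theta_k)g_k(x)-q_k(x)\ge\mathbb E[c+\hat C_{k'}(s')].$$

The inductive hypothesis proves statement 2 when a retained action is chosen. For the fallback, it holds because rewards and costs lie in $[0,1]$. This completes the induction.

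*Reward guarantee.* For every pair $x=(s,a)$,

$$v_k(s)\ge\mathbb E_x[\ell_k+v_k(s')]-39T\big(b(x)+1/K\big).$$

For retained actions, this follows from (19). For discarded actions, $b(x)>1$, the left side is at least $-T$, and the expectation is at most $T$. Telescoping along any $\pi$ gives $v_k(s_1)\ge J_k(\pi)-\gamma(\pi)$, where

$$\gamma(\pi)=39T\sum_t\mathbb E_\pi b_t+39T^2/K.$$

By statement 2, $C(\pi^k)\le\bar C_k$ and $(1-\theta_k)R(\pi^k)-\theta_k\bar C_k\ge v_k(s_1)$. Lemma 1 gives the safety and reward claims.

*Computation.* Let $W_k=\sum_i\phi(x_i)y_{i,k}$. Grouping examples by $\Lambda_i$ and taking suffix sums computes all $W_k$ in $O((n+K)d)$ operations. Extend the sequence constantly to index $2K$. Store $S_k=\sum_{j<k}W_j$ and $\bar S_k=\sum_{j<k}S_j$. With $\omega=\Sigma^{-1}\phi(x)$,

$$g_k(x)=\frac{\omega^\top(S_{k+w}-S_k)}w,\qquad\sum_{j<k}g_j(x)=\frac{\omega^\top(\bar S_{k+w}-\bar S_w-\bar S_k)}w.$$

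At each sampled next state, computing $\omega$ and $b$ for all actions takes $O(Ad^2)$ operations. Each of the $O(\log K)$ probes then takes $O(Ad)$. Forming and inverting $\Sigma$ takes $O(nd^2+d^3)$. ∎

## Appendix D: Proof of Theorem 3

**One constraint.** Apply Appendix C with one-hot features. If $x$ has $N(x)$ samples, Hoeffding's inequality and a union bound over pairs allow the bonus

$$b(x)=13T\sqrt{\frac{\log(2X/\delta_0)}{N(x)+1}}.$$

The rest of that proof is unchanged. Since $\Sigma$ is diagonal, training takes $O(n\log K+XK)$ time per stage, and an episode takes $O(T+\log K)$ time.

Sample uniformly with $n=\tilde O(T^6X/\epsilon^2)$, and take $K=\Theta(T^2/\epsilon)$. With high probability every count is at least $n/(2X)$, so suitable constants give $\epsilon(\pi)\le\epsilon$ for all $\pi$. Answer budget $\kappa$ with $\hat\pi_{\kappa+\epsilon}$.

**Five or more constraints.** In the orthogonal vectors problem, we are given $\mathbf a_1,\dots,\mathbf a_N$ and $\mathbf b_1,\dots,\mathbf b_N$ in $\{0,1\}^D$, with $D=\lceil\log^2N\rceil$. We must decide whether some $\mathbf a_i\cdot\mathbf b_k=0$. Randomized SETH rules out bounded-error algorithms with time $O(N^{2-\beta})$ for every $\beta>0$ (Williams 2005).

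We may assume that no $\mathbf a_i$ is zero. By duplicating vectors, we may also assume $N=p^m$ with $p$ a power of two. Enumerate $\{1/p,\dots,1\}^m$ as $z_1,\dots,z_N$, and put

$$f(z)=1-\frac{\|\mathbf 1-z\|_2^2}m,\qquad\eta=\frac1{mp^2},\qquad\epsilon=\frac\eta{6D}.$$

An episode has three parts.

1. The agent chooses $i$ through a binary tree.
2. The environment draws $j$ uniformly from the support of $\mathbf a_i$ and moves to a state that depends only on $j$.
3. The agent chooses $l$ through another binary tree. It receives cost vector $z_l$ and reward $f(z_l)-\eta\,\mathbf b_l(j)\in[0,1]$.

All other rewards and costs are zero. Thus $X=O(ND)$ and $T=O(\log N)$.

Suppose some $\mathbf a_i$ is orthogonal to $\mathbf b_k$, and use the budget $z_k$. Choosing $i$ and then $k$ is feasible and earns $f(z_k)$. For every $l$,

$$f(z_l)=f(z_k)+\nabla f(z_k)\cdot(z_l-z_k)-\|z_l-z_k\|_2^2/m.$$

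The gradient is nonnegative and has $\ell_1$ norm at most $2$. A policy that loses at most $\epsilon$ reward and exceeds each budget by at most $\epsilon$ therefore satisfies

$$\mathbb E\big[\|z_l-z_k\|_2^2/m+\eta\,\mathbf b_l(j)\big]\le3\epsilon.$$

If $\mathbf b_k(j)=1$, the bracket is at least $\eta$, whether or not $l=k$. If the agent's first choice is not orthogonal to $\mathbf b_k$, then $\mathbf b_k(j)=1$ with probability at least $1/D$. The policy thus makes a non-orthogonal first choice with probability at most $3\epsilon D/\eta=1/2$.

Now train an amortized algorithm once. For each $k$, play one episode with budget $z_k$ and test the chosen $\mathbf a_i$ against $\mathbf b_k$. If an orthogonal pair exists, this finds one with probability at least $1/3$, and it never reports a false pair. A constant number of repetitions gives bounded error. The total time is

$$\tilde O(X/\epsilon^2+N)=\tilde O(N^{1+4/m}),$$

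which contradicts randomized SETH when $m\ge5$. ∎
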